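\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{Dimension-Free Minimax Tracking Rates for Stochastic Time-Varying Non-Convex Optimization with and without Sample Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stochastic time-varying optimization problem whose objective is an expected loss, not necessarily convex, plus a convex regularizer.
One sample arrives every $h$ time units, and the goal is to be nearly stationary at every sampling time.
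We assume that the sample losses have Lipschitz gradients, that the gradient variance and the optimality gap of an initial point are bounded, that the objective is Lipschitz in time, and that the expected gradient has $q$ bounded time derivatives.
An algorithm makes a fixed number (at least two) of black-box gradient calls per round, on samples that are at most $A$ rounds old.
We prove that the minimax expected stationarity error, in the worst case over the dimension, is of order
\[
\max\bigl\{h^{q/(3q+1)},\ \min\{h^{1/4},A^{-1/3}\}\bigr\}.
\]
Thus, an algorithm that evaluates only the current sample cannot improve on $h^{1/4}$, however large $q$ is.
With enough replay, a prediction-correction method that works ahead of real time attains the optimal rate $h^{q/(3q+1)}$.
If the error is instead averaged over time, the minimax rate is $h^{1/3}$ for all $q$ and $A$.
The upper and lower bounds match without logarithmic factors.
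\end{abstract}

\section{Introduction}
A model trained on a data stream has to remain accurate while the distribution of the data changes.
This leads to the stochastic time-varying problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x;t):=F(x;t)+\psi(x),\qquad F(x;t):=\E_{y\sim\mathcal P(t)}[\ell(x;y)],
\end{equation}
where $\mathcal P(t)$ is an unknown distribution that is sampled with period $h$, $\ell$ is a loss, and $\psi$ is a regularizer.
For strongly convex losses, stochastic gradient descent (SGD) tracks the minimizer with error $O(h^{1/3})$ \cite{cutler}.
Kamijima, Marumo, and Takeda \cite{kmt} proposed stochastic SHARP, which predicts the next minimizer by a regression on past iterates.
Its error is $O(h^{q/(2q+1)})$ when the minimizer has a bounded $q$-th derivative, the sample minimizers are unbiased, and the correction is accurate enough.
In this setting, a smoother drift gives a better rate, and each sample can be discarded after its own round.

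This paper asks what prediction can achieve without convexity.
There may then be no continuous trajectory to extrapolate.
A local minimum can disappear, and the next stationary point can lie at the end of a long descent.
A method that must be accurate at every time has to finish this descent in advance.

We determine the optimal rate and show that it depends on the \emph{replay depth} $A$, the number of rounds for which a sample remains available for gradient calls.
All results are under Assumption~\ref{ass}, which requires smooth sample losses, bounded variance, a bounded initial gap, and order-$q$ regularity in time.
The error is the expected norm of the proximal gradient mapping.
Our contributions are the following.
\begin{itemize}
\item We propose a method that uses two gradient calls per round and has error $O(h^{q/(3q+1)})$ at every round after an initial phase. It needs replay depth $O(h^{-3q/(3q+1)})$. Without replay, its error is $O(h^{1/4})$.
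\item For every replay depth, we prove a matching lower bound for all randomized black-box algorithms with a fixed number of calls per round. The hard instances have $\psi=0$ and dimension $O(h^{-4/3})$. In particular, replay cannot improve the rate until $A$ exceeds the order $h^{-3/4}$. No rule that predicts from past iterates and past gradient values can take its place.
\item We show that the optimal time-averaged error is $\Theta(h^{1/3})$ for all $q$ and $A$. In the minimax sense, prediction therefore helps at the worst rounds and not on average.
\end{itemize}
Table~\ref{tab} compares these rates with the strongly convex ones.

\begin{table}[t]
\centering
\caption{Tracking errors. The first two rows measure the distance to the minimizer and hold under the assumptions of the cited papers. The other rows measure stationarity and are minimax rates under Assumption~\ref{ass}, in the worst case over the dimension.}
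\label{tab}
\small
\begin{tabular}{lccc}
\toprule
Result & Objective & Replay depth & Error\\
\midrule
SGD \cite{cutler} & strongly convex & $0$ & $O(h^{1/3})$\\
Stochastic SHARP \cite{kmt} & strongly convex & $0$ & $O(h^{q/(2q+1)})$\\
\midrule
This paper & non-convex & $A\le h^{-3/4}$ & $\Theta(h^{1/4})$\\
This paper & non-convex & $h^{-3/4}\le A\le h^{-3q/(3q+1)}$ & $\Theta(A^{-1/3})$\\
This paper & non-convex & $A\ge h^{-3q/(3q+1)}$ & $\Theta(h^{q/(3q+1)})$\\
This paper, time average & non-convex & any & $\Theta(h^{1/3})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
\subsubsection*{Non-stochastic Time-Varying Optimization}
The prediction-correction framework is due to Simonetto et al.\ \cite{simonetto}.
Bastianello et al.\ \cite{bastianello} predict the next cost function by Lagrange extrapolation of earlier ones.
We apply the same formula to widely spaced samples.
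Non-convex problems with exact gradients are treated in \cite{iwakiri,sharp}.

\subsubsection*{Stochastic Time-Varying Optimization}
Besides \cite{cutler,kmt}, Maity et al.\ \cite{maity} analyze a predictor based on estimated time derivatives.
Tyurin et al.\ \cite{tyurin} report a bound for smooth drift with one fresh gradient per step.
Both results assume strong convexity.
Sahu et al.\ \cite{sahu} compare Adam and SGD under drift.
We know of no earlier minimax rate for stationarity at every time under higher-order smooth drift.

\subsubsection*{Online and Static Non-Convex Optimization}
Hazan et al.\ \cite{hazan} and Hallak et al.\ \cite{hallak} bound the local regret, which concerns a moving average of past losses.
As they do, we charge the work of an inner loop to the decrease of the objective.
Our correction step uses the recursive gradient estimator of SARAH \cite{sarah} with the short steps of SPIDER \cite{spider}.

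Our lower bounds use a chain of hidden directions and a soft projection, following Carmon et al.\ \cite{carmon}.
Placing the noise at the first undiscovered link is an idea of Arjevani et al.\ \cite{arjevani}, who proved the static $\Omega(\eps^{-3})$ bound.
Their Bernoulli noise is smooth only in mean square.
We use truncated Gaussian noise, which makes every sample loss smooth.
It also lets us mask the hidden directions by a slowly moving mean, and this is what makes replay necessary.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\nabla$ for the gradient in $x$.
We let $\prox_\psi(x):=\arg\min_z\{\psi(z)+\frac12\|z-x\|^2\}$.
The letter $C$ denotes positive constants that depend at most on $q$ and may change between occurrences.
We use the conventions $0^{-1/3}=\infty$ and $\infty^{-1/3}=0$.

\section{Problem Setting and Assumptions}
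Let $\psi$ be proper, closed, and convex, and let $x_0\in\dom\psi$.
Both are known to the algorithm, as are $h$ and $q$.
Set $t_k:=kh$, and let $y_k\sim\mathcal P(t_k)$, $k=0,1,\ldots$, be independent.

In round $k$, an algorithm first announces a point $\hat x_k$.
It then makes at most $c_{\max}$ calls.
Each call returns $\nabla\ell(x;y_j)$ for a point $x$ and an index $j\ge0$ of its choice, subject to $k-A\le j\le k$.
Here $A\in\{0,1,\ldots,\infty\}$ is the replay depth.
The algorithm may be randomized, and its memory and arithmetic are unrestricted, but it sees the samples only through these calls.
SGD and stochastic SHARP with proximal gradient corrections have $A=0$.

We measure the error by
\[
e_k:=\E\|G(\hat x_k;t_k)\|,\qquad G(x;t):=x-\prox_\psi\bigl(x-\nabla F(x;t)\bigr).
\]
The mapping $G$ vanishes exactly at stationary points, and it equals $\nabla F$ when $\psi=0$.
The \emph{tracking error} is $\limsup_k e_k$, and the \emph{average error} is $\limsup_K\frac1K\sum_{k<K}e_k$.

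\begin{assumption}\label{ass}
Let $q\ge1$ be an integer. The following hold for all $x,x'\in\dom\psi$ and $t,t'\ge0$.
\begin{enumerate}
\item[(a)] $\|\nabla\ell(x;y)-\nabla\ell(x';y)\|\le\|x-x'\|$ for every $y$.
\item[(b)] For $y\sim\mathcal P(t)$, $\E[\nabla\ell(x;y)]=\nabla F(x;t)$ and $\E\|\nabla\ell(x;y)-\nabla F(x;t)\|^2\le1$.
\item[(c)] $f(x_0;t)-\inf f(\cdot;t)\le1$.
\item[(d)] $|F(x;t)-F(x;t')|\le|t-t'|$.
\item[(e)] $\nabla F(x;\cdot)$ is $q$ times differentiable, and $\|\partial_t^j\nabla F(x;t)\|\le1$ for $j=1,\ldots,q$.
\end{enumerate}
\end{assumption}

Multiplying $\ell$ and $\psi$ by a positive number rescales all these bounds.
Hence other fixed constants lead to the same rates in $h$ and $A$.
Unlike \cite{kmt}, we impose regularity in time on the objective, since a regular solution trajectory need not exist.

\begin{example}[Sparse classification with a bounded loss]
Let $y=(y',y'')$ with $\|y'\|\le1$ and $y''\in\{\pm1\}$.
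Take $\ell(x;y)=1/(1+\exp(y''\langle y',x\rangle))$, $\psi=\lambda\|\cdot\|_1$, and $x_0=0$.
Suppose that $\mathcal P(t)$ has $q$ bounded time derivatives in total variation norm.
The loss and its first two derivatives are bounded, so Assumption~\ref{ass} holds after rescaling.
\end{example}

\section{Proposed Method}
The method has three integer parameters: an order $p\in\{1,\ldots,q\}$, a spacing $n\ge2$ that is a multiple of $p$, and a batch size $b\ge1$.
Throughout this section and the next, $\eps:=1/b$.

The prediction step estimates the gradient at a future time $s$.
Group the rounds into \emph{ticks}, where tick $j$ consists of the rounds $pj+r$ with $0\le r<p$.
Round $pj+r$ makes calls only on the sample $y_{pj-r(n-1)}$, which is $rn$ rounds old.
Let $\alpha_0,\ldots,\alpha_{p-1}$ be the Lagrange basis polynomials for the nodes $0,-1,\ldots,-(p-1)$, and define
\begin{equation}\label{eq:pred}
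\tilde g_j(x;s):=\sum_{r=0}^{p-1}\alpha_r\Bigl(\frac{s-t_{pj}}{(n-1)h}\Bigr)\nabla\ell\bigl(x;y_{pj-r(n-1)}\bigr).
\end{equation}
With two calls per round, one tick evaluates $\tilde g_j(\cdot;s)$ at two points.
The replay depth is $(p-1)n$, which is zero for $p=1$.
Since $pj-r(n-1)\equiv r\pmod p$, no sample is used in two different rounds.
The samples of a tick are therefore independent of everything computed before that tick.

The correction step is given in Algorithm~\ref{alg:epoch}.
We call one execution of it an \emph{epoch}.
It takes $b$ short steps on $f(\cdot;s)$ and lasts $2b^2$ ticks.
Its iterates stay in $\dom\psi$ by convexity.

\begin{algorithm}[t]
\caption{Correction epoch}\label{alg:epoch}
\begin{algorithmic}[1]
\Require a point $x^0\in\dom\psi$ and a target time $s$
\State $g^0=$ average of $\tilde g_j(x^0;s)$ over the next $b^2$ ticks
\For{$i=0,\ldots,b-1$}
\State $G^i=x^i-\prox_\psi(x^i-g^i)$
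\State $x^{i+1}=x^i-\eta^iG^i$, where $\eta^i=\eps/\max\{\eps,\|G^i\|\}$
\State $g^{i+1}=g^i+{}$average of $\tilde g_j(x^{i+1};s)-\tilde g_j(x^i;s)$ over the next $b$ ticks
\EndFor
\State \Return the end point $x^b$, the candidates $x^0,\ldots,x^{b-1}$, and $\bar G=\frac1b\sum_{i<b}\|G^i\|$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} takes $n=4pb^3$, so that a window of $n$ rounds has room for $2b$ epochs.
During each window, it prepares the announcements for the next one.
It visits $b$ future target times in order and leaves a target only when a stopping test is passed.
One target may take many epochs, for example after a local minimum disappears.
The threshold is $\Gamma:=8+6C_1$, where $C_1$ is the constant in Lemma~\ref{lem:est}.
In any round for which no point has been prepared, the algorithm announces $x_0$.

\begin{algorithm}[t]
\caption{Look-ahead prediction-correction}\label{alg:main}
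\begin{algorithmic}[1]
\Require $p$, $b$, and $n=4pb^3$
\For{$w=p-1,p,\ldots$, during the rounds $wn,\ldots,(w+1)n-1$}
\State Split the rounds $(w+1)n,\ldots,(w+2)n-1$ into $b$ equal consecutive groups
\State $x=x_0$
\For{each group in order, until the current window ends}
\State Let $s$ be the time of the first round of the group
\Repeat
\State Run an epoch from $x$ with target $s$, and replace $x$ by its end point
\Until{the mean of $\bar G$ over all epochs of this group is at most $\Gamma\eps$}
\State Draw a point uniformly from all candidates of these epochs
\State Store it as $\hat x_k$ for every round $k$ of the group
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Tracking Error Analysis}
For an epoch with target $s$, put $\delta^i:=\|g^i-\nabla F(x^i;s)\|$ and $\bar\delta:=\frac1b\sum_{i<b}\delta^i$.
The proximal operator is nonexpansive, so
\begin{equation}\label{eq:true}
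\frac1b\sum_{i<b}\|G(x^i;s)\|\le\bar G+\bar\delta,\qquad \|G(x;t)-G(x;s)\|\le|t-s|.
\end{equation}
We first show that the extrapolation bias does not accumulate in the recursion for $g^i$.

\begin{lemma}\label{lem:est}
Suppose that Assumption~\ref{ass} holds, $(nh)^p\le\eps$, and every tick $j$ of an epoch satisfies $0\le s-t_{pj}\le2nh$.
Then, conditionally on everything computed before the epoch, $\E[\bar\delta^2]\le C_1^2\eps^2$, where $C_1\ge1$ depends only on $q$.
\end{lemma}

\begin{proof}
The arguments of $\alpha_r$ in \eqref{eq:pred} lie in $[0,4]$, where $\alpha_r$ and $\alpha_r'$ are bounded by $C$.
Fix $x$, and let $R(t)$ be $\nabla F(x;t)$ minus its Taylor polynomial of degree $p-1$ at $s$.
Then $\|R(t)\|\le|t-s|^p$ and $\|R'(t)\|\le|t-s|^{p-1}$.
Lagrange extrapolation is exact on that polynomial.
Hence the bias of $\tilde g_j(x;s)$ as an estimator of $\nabla F(x;s)$ is $\beta(x;t_{pj})$, where
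\[
\beta(x;u):=\sum_{r}\alpha_r\Bigl(\frac{s-u}{(n-1)h}\Bigr)R\bigl(u-r(n-1)h\bigr).
\]
For $u$ between the first and last ticks of the epoch, it follows that
\begin{equation}\label{eq:bias}
\|\beta(x;u)\|\le C(nh)^p,\qquad\|\partial_u\beta(x;u)\|\le C(nh)^{p-1}.
\end{equation}

Let $\beta^l(x)$ be the average of $\beta(x;t_{pj})$ over the batch of ticks used to form $g^l$.
We can write $g^i-\nabla F(x^i;s)=M^i+B^i$, where $M^i$ is the sum of the centered batch averages and
\[
B^i=\beta^0(x^0)+\sum_{l=1}^i\bigl(\beta^l(x^l)-\beta^l(x^{l-1})\bigr)
=\beta^i(x^i)+\sum_{l=1}^i\bigl(\beta^{l-1}-\beta^l\bigr)(x^{l-1}).
\]
By \eqref{eq:bias}, the $l$-th term of the last sum has norm at most $C(nh)^{p-1}$ times the time spanned by batches $l-1$ and $l$.
These spans add up to at most $4nh$.
Thus $\|B^i\|\le C(nh)^p\le C\eps$.

The sequence $M^i$ is a martingale.
Assumption~\ref{ass}(b) gives $\E\|M^0\|^2\le C/b^2$.
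Since $\|x^{l}-x^{l-1}\|\le\eps$, Assumption~\ref{ass}(a) bounds the second moment of each later increment by $C\eps^2/b$.
Hence $\E\|M^i\|^2\le C\eps^2$ for $i<b$, and Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:descent}
Suppose that Assumption~\ref{ass} holds.
Run $L$ epochs with targets $s_1\le\cdots\le s_L$, starting the first from $x_0$ and each later one from the preceding end point.
Then
\begin{equation}\label{eq:energy}
\sum_{l=1}^L\bar G_l\le2+4(s_L-s_1)+2\sum_{l=1}^L\bar\delta_l+L\eps.
\end{equation}
Moreover, $\|G(x_0;t)\|\le\sqrt2$ for all $t$.
\end{lemma}

\begin{proof}
Let $x\in\dom\psi$, $g\in\R^d$, $G=x-\prox_\psi(x-g)$, and $\eta\in[0,1]$.
Since $G-g\in\partial\psi(x-G)$, convexity gives $\psi(x-\eta G)\le\psi(x)-\eta\langle G-g,G\rangle$.
Together with the smoothness of $F(\cdot;s)$, this yields
\[
f(x-\eta G;s)-f(x;s)\le\eta\|G\|\,\|g-\nabla F(x;s)\|-\tfrac\eta2\|G\|^2.
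\]
The choice $x=x_0$, $g=\nabla F(x_0;s)$, $\eta=1$ proves the last claim.

Within an epoch, $\eta^i\|G^i\|\le\eps$ and $\eta^i\|G^i\|^2\ge\eps\|G^i\|-\eps^2$.
Summing over the $b=1/\eps$ steps gives
\[
\bar G\le2\bigl(f(x^0;s)-f(x^b;s)\bigr)+2\bar\delta+\eps.
\]
We now sum over the epochs.
By Assumption~\ref{ass}(d), the changes of target raise the objective by at most $s_L-s_1$ in total, and the final value is at least $\inf f(\cdot;s_1)-(s_L-s_1)$.
The decreases therefore add up to at most $1+2(s_L-s_1)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds and $(4pb^3h)^p\le1/b$.
Then Algorithm~\ref{alg:main} makes at most two calls per round, has replay depth $4p(p-1)b^3$, and satisfies
\[
e_k\le C/b\qquad\text{for every }k\ge4p^2b^3.
\]
\end{theorem}

\begin{proof}
Fix a window, and let $\mathcal F_l$ be the information available after $l$ of its epochs.
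Set $\bar\delta_l=0$ for epochs that are not executed, and let $Z_l:=\bar\delta_l-\E[\bar\delta_l\mid\mathcal F_{l-1}]$.
Lemma~\ref{lem:est} gives
\[
\E[\bar\delta_l\mid\mathcal F_{l-1}]\le C_1\eps,\qquad\E[Z_l^2\mid\mathcal F_{l-1}]\le C_1^2\eps^2.
\]

First, we bound the probability that some group is unfinished when the window ends.
In that case all $2b$ epochs are executed.
A group that receives $m$ epochs has not passed the test during the first $m-1$ of them, so it contributes at least $(m-1)\Gamma\eps$ to $\sum_l\bar G_l$.
There are $b$ groups, and hence $\sum_l\bar G_l\ge\Gamma$.
Since $nh\le1$, inequality \eqref{eq:energy} gives $\Gamma\le8+2\sum_l\bar\delta_l$.
Thus $\sum_l\bar\delta_l\ge3C_1$, and so $\sum_{l\le2b}Z_l\ge C_1$.
By Chebyshev's inequality, this has probability at most $2b\eps^2=2\eps$.

Next, fix a group, and let $\sigma$ be the number of epochs executed before it is started, with $\sigma=2b$ if it is never started.
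This is a stopping time, so $W_m:=\sum_{l\le m}Z_{\sigma+l}/l$ is a martingale with $\E[W_m^2]\le\frac{\pi^2}6C_1^2\eps^2$.
Summation by parts gives $\frac1m\sum_{l\le m}Z_{\sigma+l}=W_m-\frac1m\sum_{l<m}W_l$.
By Doob's inequality,
\[
\E\Bigl[\sup_{m\ge1}\frac1m\sum_{l\le m}\bar\delta_{\sigma+l}\Bigr]\le C_1\eps+2\,\E\Bigl[\sup_m|W_m|\Bigr]\le7C_1\eps.
\]
If the group is finished, then by \eqref{eq:true} the mean of $\|G(\cdot;s)\|$ over its candidates is at most $\Gamma\eps$ plus this supremum.
Every round $k$ of the group satisfies $|t_k-s|\le nh/b\le\eps$.
If the group is unfinished, then $x_0$ is announced, and its error is at most $\sqrt2$.
Altogether, $e_k\le(\Gamma+7C_1+1+2\sqrt2)\eps$.
\end{proof}

The average error can be made smaller, without replay or a stopping test.

\begin{theorem}\label{thm:avg}
Suppose that Assumption~\ref{ass} holds and $h\le1/2$.
Let $p=1$, $b=\lfloor(2h)^{-1/3}\rfloor$, and $n=2b^2$.
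Starting from $x_0$, run epochs one after another, with target $s_l=lnh$ in epoch $l\ge1$.
During epoch $l+1$, announce a uniformly drawn candidate of epoch $l$.
This method has $A=0$, makes at most two calls per round, and has average error at most $Ch^{1/3}$.
\end{theorem}

\begin{proof}
We have $nh\le\eps$, so Lemma~\ref{lem:est} applies.
By \eqref{eq:true}, $e_k\le\E[\bar G_l+\bar\delta_l]+\eps$ during epoch $l+1$.
Summing over $l$ and using \eqref{eq:energy} bounds the average error by $(6+3C_1)\eps$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
This section shows that the preceding rates cannot be improved.

\begin{theorem}\label{thm:lower}
Fix $q$ and $c_{\max}$.
There are $c,h_0>0$ such that, for all $h\le h_0$ and all $A$, each statement below holds in some dimension $d=O(h^{-4/3})$, with $\psi=0$ and $x_0=0$.
For every algorithm, there is an instance satisfying Assumption~\ref{ass} on which
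\begin{enumerate}
\item[(i)] the average error is at least $c\,h^{1/3}$;
\item[(ii)] the tracking error is at least $c\,h^{q/(3q+1)}$;
\item[(iii)] the tracking error is at least $c\min\{h^{1/4},A^{-1/3}\}$.
\end{enumerate}
\end{theorem}

All three parts use a descent path with about $1/\eps$ links of slope $\eps$, where finding each link takes about $\eps^{-2}$ calls.
In (ii), the entrance to the path appears only about $\eps^{1/q}$ time units before a deadline.
In (iii), each link is masked by a term that is linear in time and vanishes at the deadline.
Removing the mask requires gradients of well-separated samples at that link.
Without replay, the algorithm must wait for these samples again at every link.

\subsection{Hard Instances}
Let $\eps>0$ be small, $T:=\lfloor1/\eps\rfloor$, and $N:=\lceil1/h\rceil$.
Write $x=(x_{[1]},\ldots,x_{[T]})\in(\R^m)^T$, where $m$ is chosen in Lemma~\ref{lem:hide}.
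Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$.
Given $v_1,\ldots,v_T\in\R^m$, define
\[
\rho_i(x):=\frac{x_{[i]}}{\sqrt{1+\|x_{[i]}\|^2}},\quad u_i:=\langle v_i,\rho_i\rangle,\quad\phi_i:=\phi(u_i),\quad S_i:=\sum_{j=i}^T\phi_j,
\]
and put $\phi_0:=1$.

Time is divided into \emph{periods} of $N$ rounds, and $\tau\in[0,Nh)$ denotes the time since the start of the current period.
Fix a smooth $\chi\colon\R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$.
We will choose smooth functions $a$ and $\zeta$ of $\tau$ such that
\begin{equation}\label{eq:az}
0\le a\le1,\qquad\eps|a^{(j)}|\le C\ \ (1\le j\le q),\qquad|\zeta^{(j)}|\le2\ \ (0\le j\le q).
\end{equation}
Put $a_1:=a$ and $a_i:=1$ for $i\ge2$.
For a sample $y=(\tau,v,z)$, the loss is
\begin{gather*}
\ell(x;y):=c_0\Bigl(\frac\eps8\|x\|^2-\chi(\tau)\bigl(\eps H(x;\tau)+Q(x;z)\bigr)\Bigr),\\
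H(x;\tau):=\sum_{i=1}^Ta_i(\tau)\,\phi_{i-1}\,(2+u_i),\qquad Q(x;z):=\sum_{i=1}^T\phi_{i-1}\,e^{-S_i}\langle z_i,\rho_i\rangle.
\end{gather*}

Each period has its own hidden vectors $v_i,w_i\in\R^m$.
Under $\mathcal P(t)$, the entries $\tau$ and $v$ of $y$ are fixed, and $z_i=\zeta(\tau)w_i+\xi_i$ with fresh noise $\xi_i$.
All the vectors $v_i$, $w_i$, and $\xi_i$ are drawn independently from $\mathcal N(0,I/m)$ conditioned on having squared norm in $[13/16,4]$.
An instance is obtained by fixing the hidden vectors of all periods.
The noise is symmetric and $Q$ is linear in $z$, so
\begin{equation}\label{eq:F}
F(x;t)=c_0\Bigl(\frac\eps8\|x\|^2-\chi(\tau)\bigl(\eps H(x;\tau)+\zeta(\tau)Q(x;w)\bigr)\Bigr).
\end{equation}

\begin{lemma}\label{lem:regular}
There is $c_0>0$, depending only on $q$, such that every such instance satisfies Assumption~\ref{ass} with $\psi=0$ and $x_0=0$.
\end{lemma}
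\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

\begin{lemma}\label{lem:gradient}
If $\chi(\tau)=a(\tau)=1$, $\zeta(\tau)=0$, and $u_T(x)<1/8$, then $\|\nabla F(x;t)\|\ge c_0\eps/48$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gradient}.
\end{proof}

\subsection{Progress along the Chain}
Number the rounds and samples of a period by $0,\ldots,N-1$.
Suppose that the rounds $0,\ldots,k'$ are split into consecutive deterministic intervals, called phases $1,2,\ldots$.
A set $K\subset\{0,\ldots,N-1\}$ is \emph{reachable} in the phase $\{k_1,\ldots,k_2\}$ if
\[
K\subset[k_1-A,k_2]\quad\text{and}\quad|K|\le c_{\max}(k_2-k_1+1).
\]
We call phase $i$ \emph{blind} if every set $K$ reachable in it satisfies
\begin{equation}\label{eq:blind}
\eps^2\min_{\lambda\in\R}\Bigl\{\lambda^2+\sum_{k\in K}\bigl(a_i(kh)-\lambda\zeta(kh)\bigr)^2\Bigr\}\le\theta:=2^{-10}.
\end{equation}

\begin{lemma}\label{lem:hide}
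Let $m\ge C(N+\log(Tc_{\max}))$ with $C$ sufficiently large.
Suppose that the rounds $0,\ldots,k'$ are split into at most $T$ blind phases.
Then, for every algorithm and every period, with probability at least $1/2$, all points announced in these rounds satisfy $u_T<1/8$.
The probability includes the draw of the hidden vectors.
\end{lemma}

\begin{proof}
Condition on the random seed of the algorithm and on all variables of earlier periods.
For now, let the vectors $v_i$, $w_i$, and $\xi_{i,k}$ of the current period be unconditioned Gaussians.

Define the \emph{truncated run} as follows.
During phase $i$, calls on samples of this period are answered after replacing $\phi_j$ by $0$ in the loss for all $j\ge i$.
The terms of $\eps H+Q$ with index above $i$ then vanish.
For sample $k$, the term with index $i$ becomes
\[
\phi_{i-1}\bigl(2\eps a_i(kh)+\langle Y_{i,k},\rho_i\rangle\bigr),\qquad Y_{i,k}:=\eps a_i(kh)v_i+\zeta(kh)w_i+\xi_{i,k}.
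\]
The other terms involve only variables with index below $i$.
Call a point that is queried or announced in phase $i$ \emph{bad} if $u_j\ge1/8$ at that point for some $j\ge i$.
At any point that is not bad, the true and truncated losses agree in a neighborhood.
By induction on the calls, if the truncated run has no bad point, then the true run coincides with it, and the conclusion holds.

It remains to bound the probability of a bad point in the truncated run.
For $j>i$, the points of phase $i$ are independent of $v_j$.
Since $\|\rho_j\|\le1$, each of them has $u_j\ge1/8$ with probability at most $e^{-m/128}$.

For $j=i$, fix a reachable set $K$.
Define the \emph{$K$-run} as the truncated run in which, during phase $i$, calls on samples of this period outside $K$ return zero.
Its points in phase $i$ depend on the variables with index $i$ only through $(Y_{i,k})_{k\in K}$.
Let $\hat v_K$ be the conditional mean of $v_i$ given these vectors, and put $\mathbf a=(a_i(kh))_{k\in K}$ and $\mathbf z=(\zeta(kh))_{k\in K}$.
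Gaussian conditioning gives $\hat v_K\sim\mathcal N(0,\varrho I/m)$, where
\[
\varrho=\eps^2\mathbf a^\top\bigl(I+\mathbf z\mathbf z^\top+\eps^2\mathbf a\mathbf a^\top\bigr)^{-1}\mathbf a\le\eps^2\mathbf a^\top\bigl(I+\mathbf z\mathbf z^\top\bigr)^{-1}\mathbf a.
\]
The right-hand side equals the left-hand side of \eqref{eq:blind}, so $\varrho\le2^{-10}$.
By the chi-squared tail bound, $\|\hat v_K\|<1/16$ except with probability $e^{-m/C}$.
The residual $v_i-\hat v_K$ has law $\mathcal N(0,(1-\varrho)I/m)$ and is independent of the points of the $K$-run in phase $i$.
At each such point, $\langle v_i-\hat v_K,\rho_i\rangle<1/16$ except with probability $e^{-m/512}$.
These two inequalities imply $u_i<1/8$.

Up to the end of phase $i$, the truncated run equals the $K$-run for the set $K$ of samples that it actually uses in that phase.
A union bound over phases, indices, sets, and points bounds the probability of a bad point by $CT^22^NNc_{\max}e^{-m/C}$.
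This is at most $1/4$ by the choice of $m$.
Finally, all $T(N+2)$ Gaussian vectors of the period have squared norm in $[13/16,4]$ with probability at least $1/2$.
Conditioning on this event gives the distribution used in the construction and at most doubles the failure probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Take the smallest $m$ allowed by Lemma~\ref{lem:hide}.
In each part, $\eps\to0$ as $h\to0$, and $\eps$ is at least a constant multiple of $h^{1/3}$.
Hence $d=mT=O(h^{-4/3})$.

The choice $\lambda=0$ in \eqref{eq:blind} shows that any phase of at most $n_0:=\lfloor\theta/(c_{\max}\eps^2)\rfloor$ rounds is blind.
Thus at most $T/2$ blind phases suffice to cover $J_0:=n_0\lfloor T/2\rfloor$ consecutive rounds.
For small $\eps$,
\[
J_0\ge\kappa\eps^{-3},\qquad\kappa:=\theta/(8c_{\max}).
\]
Let $k^*:=\lceil1/(2h)\rceil$ and $\tau^*:=k^*h$, so that $\chi(\tau^*)=1$ for small $h$.
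We first construct the phases for each part.

\emph{Part (i).}
Take $a=1$, $\zeta=0$, and $\eps=(\kappa h/2)^{1/3}$.
Then $J_0\ge2/h\ge N$, so at most $T$ blind phases cover the whole period.

\emph{Part (ii).}
Take $\eps=(\kappa h/2)^{q/(3q+1)}$, $\zeta=0$, and $a(\tau)=\phi\bigl(1+\eps^{-1/q}(\tau-\tau^*)\bigr)$.
Then \eqref{eq:az} holds and $a(\tau^*)=1$.
Let phase $1$ consist of all rounds with $\tau\le\tau^*-\eps^{1/q}$.
It is blind because $a_1$ vanishes there.
The number of remaining rounds up to $k^*$ is at most $\eps^{1/q}/h+1=\kappa\eps^{-3}/2+1\le J_0$.
Hence at most $T$ blind phases cover the rounds $0,\ldots,k^*$.

\emph{Part (iii).}
If $A>1/h$, then the claim follows from (ii), so assume $A\le1/h$.
Take $a=1$, $\zeta(\tau)=\tau^*-\tau$, and $\eps=c_1\min\{h^{1/4},A^{-1/3}\}$, where $c_1\in(0,1]$ is chosen below.
Then
\begin{equation}\label{eq:choice}
\eps^4\le c_1^4h,\qquad A\le c_1^3\eps^{-3}.
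\end{equation}
Index rounds and samples backward by $j=k^*-k$, so that $\zeta=jh$.
The rounds with $0\le j<J_0$ need at most $T/2$ blind phases.
For each $r\ge0$ with $J:=2^rJ_0\le k^*$, put
\[
P_r:=\bigl\lceil2^{-r}T/8+\eps^{-3/4}\bigr\rceil.
\]
Since $P_r\le J$, we can split the rounds with $J\le j<2J$ into at most $P_r$ phases, each of length at most $2J/P_r$.
By \eqref{eq:choice}, $J\le1/h\le\eps^{-4}$.
Thus there are $O(\log(1/\eps))$ values of $r$, and $\sum_rP_r\le T/2$ for small $\eps$.

Consider one of these phases, with length $n'\le2J/P_r$ and smallest index $j_1\ge J$.
Every sample in a reachable set has index $j\in[j_1,j_1+n'+A]$.
For $\lambda=1/(j_1h)$, it satisfies $|1-\lambda\zeta|\le(n'+A)/J$.
The left-hand side of \eqref{eq:blind} is therefore at most
\begin{align*}
\frac{\eps^2}{h^2J^2}+c_{\max}\eps^2n'\,\frac{(n'+A)^2}{J^2}
&\le\frac{\eps^2}{h^2J_0^2}+16c_{\max}\frac{\eps^2J}{P_r^3}+4c_{\max}\frac{\eps^2A^2}{JP_r}\\
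&\le\frac{c_1^8}{\kappa^2}+16c_{\max}\eps^{1/4}+\frac{64c_{\max}c_1^6}{\kappa}.
\end{align*}
The last step uses \eqref{eq:choice}, $J\le\eps^{-4}$, $P_r\ge\eps^{-3/4}$, and $JP_r\ge J_0T/8\ge\kappa\eps^{-4}/16$.
The bound is at most $\theta$ if $c_1$ and then $h_0$ are small enough.
Hence at most $T$ blind phases cover the rounds $0,\ldots,k^*$.

\emph{Fixing an instance.}
Let $\omega$ denote the hidden vectors of all periods.
Let $\pi_\nu(\omega)$ be the conditional probability, given $\omega$, of the event of Lemma~\ref{lem:hide} in period $\nu$.
Then $\E[\pi_\nu]\ge1/2$ for every $\nu$.
By the reverse Fatou lemma, some $\omega$ satisfies $\limsup_\nu\pi_\nu(\omega)\ge1/2$.
In parts (ii) and (iii), Lemma~\ref{lem:gradient} applies at round $k^*$ of each period, so this instance has $\limsup_ke_k\ge c_0\eps/96$.
For part (i), apply the same argument to the Ces\`aro means of $\pi_\nu$.
At least one third of the rounds of each period have $\chi=1$, so some instance has average error at least $c_0\eps/288$.
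\end{proof}

\begin{remark}
If $A=0$, then a phase of $n'$ rounds can use at most $n'$ samples, whatever $c_{\max}$ is.
The bound $c\,h^{1/4}$ then holds with $c$ and $h_0$ independent of $c_{\max}$; only the dimension depends on it.
The true and truncated losses agree in a neighborhood of each query, so the proof also covers calls that return function values and higher derivatives in $x$.
Thus, more correction steps or Hessian evaluations on the current sample do not remove this barrier.
\end{remark}

\subsection{Minimax Rates}
Let $\mathcal E(h,A)$ be the minimax tracking error.
That is, we take the supremum over the instances satisfying Assumption~\ref{ass}, then the infimum over algorithms, and then the supremum over $(d,\psi,x_0)$.
Define $\bar{\mathcal E}(h,A)$ in the same way for the average error.

\begin{corollary}
Fix $q\ge1$ and $c_{\max}\ge2$. As $h\to0$, uniformly in $A$,
\[
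\mathcal E(h,A)=\Theta\Bigl(\max\bigl\{h^{q/(3q+1)},\min\{h^{1/4},A^{-1/3}\}\bigr\}\Bigr),\qquad\bar{\mathcal E}(h,A)=\Theta(h^{1/3}).
\]
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}, and the upper bound on $\bar{\mathcal E}$ is Theorem~\ref{thm:avg}.
Theorem~\ref{thm:upper} with $p=1$ and $b=\lfloor(4h)^{-1/4}\rfloor$ gives $\mathcal E=O(h^{1/4})$ for every $A$.
If $A\ge h^{-3/4}$, take $p=q$ and
\[
b=\Bigl\lfloor\min\bigl\{(4qh)^{-q/(3q+1)},\ \bigl(A/(4q^2)\bigr)^{1/3}\bigr\}\Bigr\rfloor.
\]
The condition of Theorem~\ref{thm:upper} holds and the replay depth is at most $A$.
Hence $\mathcal E=O(\max\{h^{q/(3q+1)},A^{-1/3}\})$.
\end{proof}

\section{Conclusion}
Under Assumption~\ref{ass}, we determined the dimension-free minimax rate for tracking stationary points with a fixed number of gradient calls per round, for every order of smoothness in time and every replay depth.
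Smooth drift improves the rate from $h^{1/4}$ to $h^{q/(3q+1)}$, but only for algorithms that evaluate old samples at new points.

The lower bounds concern black-box access and a dimension that grows as $h\to0$, so better rates may hold in a fixed dimension or for structured losses.
We also leave open the optimal rate when the number of stored samples, rather than their age, is limited.

\appendix
\section{Omitted Proofs in Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:regular}}\label{app:regular}
\begin{proof}
We have $\|v_i\|,\|w_i\|,\|\xi_i\|\le2$ and $\|z_i\|\le6$.
For $\|z\|\le6$, direct differentiation shows that the value, gradient, and Hessian of $\langle z,\rho_i\rangle$ are bounded by an absolute constant.
The same then holds for $u_i$ and $\phi_i$, which depend only on block $i$.
Consequently, $0\le H\le4T$ and $\|\nabla H\|\le C\sqrt T$.
Also $\|\nabla^2H\|\le C$, because this Hessian is block tridiagonal with bounded blocks.

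We next show that $|Q|$, $\|\nabla Q\|$, and $\|\nabla^2Q\|$ are at most $C$ whenever all $\|z_i\|\le6$.
Since $\phi\ge0$ and $\phi''$ is bounded, $(\phi')^2\le2\|\phi''\|_\infty\phi$.
Thus $\|\nabla\phi_i\|^2\le C\phi_i$.
The blocks are orthogonal, so $\|\nabla S_i\|^2\le CS_i$ and $\|\nabla^2S_i\|\le C$.
It follows that $U_i:=e^{-S_i}\langle z_i,\rho_i\rangle$ satisfies
\[
|U_i|+\|\nabla U_i\|+\|\nabla^2U_i\|\le C(1+S_i)e^{-S_i}\le Ce^{-S_i/2}.
\]
The intervals $[S_i,S_i+\phi_{i-1}]$ have disjoint interiors and length at most one.
Hence
\begin{equation}\label{eq:overlap}
\sum_{i=1}^T\phi_{i-1}e^{-S_i/2}\le e^{1/2}\int_0^\infty e^{-s/2}\,ds\le4.
\end{equation}
Now differentiate $Q=\sum_i\phi_{i-1}U_i$ by the product rule.
The sums $\sum_i\phi_{i-1}U_i$, $\sum_i\phi_{i-1}\nabla U_i$, and $\sum_i\phi_{i-1}\nabla^2U_i$ are bounded by \eqref{eq:overlap}.
The matrix $\sum_iU_i\nabla^2\phi_{i-1}$ is block diagonal with bounded blocks.
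For the remaining terms, the orthogonality of the vectors $\nabla\phi_{i-1}$ gives
\[
\Bigl\|\sum_iU_i\nabla\phi_{i-1}\Bigr\|^2+\Bigl\|\sum_i\nabla\phi_{i-1}\nabla U_i^\top\Bigr\|^2\le C\sum_i\phi_{i-1}e^{-S_i}\le C.
\]
This proves the bounds on $Q$.

Finally, we check Assumption~\ref{ass}.
The Hessian of $\ell$ and the gradient noise $-c_0\chi\nabla Q(x;\xi)$ have norm at most $Cc_0$.
Since $\eps T\le1$, the part of \eqref{eq:F} other than the quadratic term is bounded by $Cc_0$, and so is its gradient.
In particular, $F(0;t)-\inf F(\cdot;t)\le Cc_0$.
For $1\le j\le q$, we have $\partial_\tau^j(\eps H)=\eps a^{(j)}(2+u_1)$, which is bounded together with its gradient by \eqref{eq:az}.
The product rule then bounds $|\partial_tF|$ and $\|\partial_t^j\nabla F\|$ by $Cc_0$.
The function $F$ is smooth across periods because $\chi$ vanishes near their ends.
Taking $c_0$ small completes the proof.
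\end{proof}

\subsection{Proof of Lemma~\ref{lem:gradient}}\label{app:gradient}
\begin{proof}
Let $i$ be the first index with $u_i<1/4$, so that $\phi_{i-1}=1$.
Write $v=v_i$, $u=u_i$, $\rho=\rho_i$, and $r=\sqrt{1+\|x_{[i]}\|^2}$.
Then $x_{[i]}=r\rho$ and $\|\rho\|^2=1-r^{-2}$.
Block $i$ of $-\nabla F/(c_0\eps)$ is
\[
g=\frac\gamma r(v-u\rho)-\frac r4\rho,\qquad\gamma:=1+\phi'(u)(2+u_{i+1})\ge1,
\]
where $\gamma:=1$ if $i=T$.
Therefore
\[
\langle g,v-\rho\rangle=\frac\gamma r\Bigl(\|v\|^2-u^2-\frac u{r^2}\Bigr)+\frac r4\bigl(\|\rho\|^2-u\bigr).
\]
If $u<-1/4$, then the first term is nonnegative and the second is at least $1/16$.
If $|u|\le1/4$, then the first parenthesis is at least $13/16-5/16=1/2$.
In this case, the sum is at least $1/4-1/8$ when $r\le2$, and the second term alone is at least $1/4$ when $r>2$.
In all cases $\langle g,v-\rho\rangle\ge1/16$.
Since $\|v-\rho\|\le3$, we obtain $\|g\|\ge1/48$.
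\end{proof}

\end{document}
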